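# A Short Proof of the Exchange Theorem for M-convex Functions on Generalized Polymatroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murota and Shioura defined M-convex functions on generalized polymatroids by projection and characterized them by four exchange axioms. We give a short, self-contained proof of their theorem for arbitrary functions $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with $V$ finite. The proof consists of two lemmas. The first bounds $f(x)-f(y)$ from below by a sum of one-step differences at $y$. The second derives the exchange axiom from this bound by a direct induction. Neither lemma uses a perturbation by a linear function or a separate analysis of pairs at distance four. The equivalence of the weak and strong axioms on base polyhedra, which the original proof quotes, is obtained as a by-product.

**Keywords:** M-convex function, generalized polymatroid, exchange axiom, valuated matroid.

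## 1 Introduction

M-convex functions, due to Murota [4], carry the valuated matroids of Dress and Wenzel [2] over to the integer lattice. They can be defined by several exchange axioms. Weak axioms are convenient for verifying examples and strong ones for developing the theory, so the passage from weak to strong is a basic step in discrete convex analysis.

Let $E$ be a finite set, and let $\chi_w$ be the unit vector of $w\in E$. For $x\in\mathbf Z^E$ we write
$$\operatorname{supp}^+(x)=\{w\mid x(w)>0\},\qquad \operatorname{supp}^-(x)=\{w\mid x(w)<0\},$$
as well as $x(E)=\sum_w x(w)$ and $\|x\|=\sum_w|x(w)|$. For $g:\mathbf Z^E\to\mathbf R\cup\{+\infty\}$, let $\operatorname{dom}g$ be the set on which $g$ is finite. M-convexity on a base polyhedron is the following property.

**(MB-EXC)** For all $x,y\in\operatorname{dom}g$ and $u\in\operatorname{supp}^+(x-y)$, some $v\in\operatorname{supp}^-(x-y)$ satisfies
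$$g(x)+g(y)\ge g(x-\chi_u+\chi_v)+g(y+\chi_u-\chi_v).$$

Murota and Shioura [8] transferred this notion to generalized polymatroids (g-polymatroids). Let $V$ be a finite set, $v_0\notin V$, and $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$. The *lift* of $x\in\mathbf Z^V$ is $\tilde x=(x,-x(V))\in\mathbf Z^{V\cup\{v_0\}}$. Put $\tilde f(\tilde x)=f(x)$, and let $\tilde f=+\infty$ at all vectors that are not lifts. Then $f$ is M-convex on a g-polymatroid (M$^\natural$-convex, in later terminology) if

**(MG-PRJ)** $\tilde f$ satisfies (MB-EXC).

The main theorem of [8, Theorem 4.2] says that (MG-PRJ) is equivalent to each of four exchange axioms on $f$ itself. The difficulty is that these axioms need not respect the added coordinate. When $x(V)=y(V)$, two of them allow the pair $(x,y)$ to be replaced by $(x-\chi_u,y+\chi_u)$, which is not a legitimate exchange for $\tilde f$.

The proof in [8] uses two minimal-counterexample arguments, each with a linear perturbation of $f$. It also needs a case analysis for $\|x-y\|=4$ and a lemma on $\operatorname{dom}f$, and it quotes the equivalence of the weak and strong axioms on base polyhedra from [4]. Murota and Shioura returned to the subject in [10], and Murota [7, Section 3.1] gave a simplified form of that treatment for set functions. The latter starts from the strong axiom, called (MG-EXC) below. It establishes a four-point inequality and connectivity properties of the domain, and then runs four minimal-counterexample arguments with perturbations.

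The aim of this paper is to prove the whole theorem from the definitions by two short lemmas. Both build on earlier ideas.

- The first lemma establishes the inequality of Murota's upper-bound lemma ([5]; see also [6, Proposition 6.25]), and begins with the same telescoping argument. That inequality is usually derived from (MB-EXC). Our observation is that it can be obtained first, from the weakest axiom. The unwanted steps $\chi_u$ and $-\chi_v$ are then all based at one point, where they can be merged in pairs.
- The second lemma follows the induction scheme of the local exchange theorem of Dress–Wenzel [1] and Murota [4]; see [9, Section 4] for an exposition. There $x$ and $u$ are kept fixed while $y$ is moved toward $x$. Our change is to select the move by maximizing a difference of two exchange values. With this choice, the element supplied by the induction hypothesis works for the original pair, and no perturbation is needed.

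Section 2 states the theorem and reduces it to one implication, which is proved in Section 3. Section 4 notes some consequences of the proof.

## 2 Exchange Axioms

Let $x,y\in\operatorname{dom}f$. A *step from $y$ toward $x$* is a vector of one of the forms
$$\chi_u,\qquad -\chi_v,\qquad \chi_u-\chi_v\qquad\bigl(u\in\operatorname{supp}^+(x-y),\ v\in\operatorname{supp}^-(x-y)\bigr).$$
Such a step $d$ is *admissible* for $(x,y)$ if
$$f(x)+f(y)\ge f(x-d)+f(y+d).\tag{1}$$
In this terminology the four axioms of [8] read as follows. Each is required for all $x,y\in\operatorname{dom}f$, with $u$ ranging over $\operatorname{supp}^+(x-y)$ and $v$ over $\operatorname{supp}^-(x-y)$.

**(MG-EXC)** For every $u$, the step $\chi_u$ or some step $\chi_u-\chi_v$ is admissible.

**(MG-EXC$_{\rm w}$)** If $x(V)\ge y(V)$ and $x\ne y$, then some step $\chi_u$ or $\chi_u-\chi_v$ is admissible.

**(MG-EXC$_{\rm p}$)**

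- (i) If $x(V)<y(V)$, then some step $-\chi_v$ is admissible.
- (ii) If $x(V)\le y(V)$, then for every $u$ some step $\chi_u-\chi_v$ is admissible.
- (iii) If $x(V)>y(V)$, then for every $u$ the step $\chi_u$ or some step $\chi_u-\chi_v$ is admissible.

**(MG-EXC$_{\rm pw}$)**

- (i) If $x(V)>y(V)$, then some step $\chi_u$ or $\chi_u-\chi_v$ is admissible.
- (ii) If $x(V)=y(V)$ and $x\ne y$, then some step $\chi_u-\chi_v$ is admissible.

It is convenient to add a formally weaker axiom, which does not mention $x(V)$ or $y(V)$.

**(MG-STEP)** If $x\ne y$, then some step is admissible.

**Theorem 2.1** *For any $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$, the conditions* (MG-PRJ), (MG-EXC), (MG-EXC$_{\rm w}$), (MG-EXC$_{\rm p}$), (MG-EXC$_{\rm pw}$) *and* (MG-STEP) *are equivalent.*

The equivalence of the first five conditions is the theorem of Murota and Shioura.

Most of the implications come directly from the definitions. Since $\tilde x(v_0)-\tilde y(v_0)=y(V)-x(V)$, we have
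$$v_0\in\operatorname{supp}^+(\tilde x-\tilde y)\iff x(V)<y(V),\qquad v_0\in\operatorname{supp}^-(\tilde x-\tilde y)\iff x(V)>y(V).\tag{2}$$
The steps $\chi_u$, $-\chi_v$ and $\chi_u-\chi_v$ lift to $\chi_u-\chi_{v_0}$, $\chi_{v_0}-\chi_v$ and $\chi_u-\chi_v$, respectively. Hence (MG-EXC$_{\rm p}$) is (MG-PRJ) written out: part (i) is the case $u=v_0$, and parts (ii) and (iii) are the case $u\in V$.

If $x(V)\ge y(V)$ and $x\neq y$, then $\operatorname{supp}^+(x-y)\ne\emptyset$. Therefore (MG-EXC$_{\rm p}$) implies both (MG-EXC) and (MG-EXC$_{\rm pw}$), and each of these implies (MG-EXC$_{\rm w}$). Finally, (MG-EXC$_{\rm w}$) implies (MG-STEP), because $d$ is an admissible step for $(x,y)$ exactly when $-d$ is one for $(y,x)$.

What remains is the implication (MG-STEP) $\Longrightarrow$ (MG-PRJ).

## 3 Proof of the Theorem

The proof passes through the following property of a function $g:\mathbf Z^E\to\mathbf R\cup\{+\infty\}$.

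**(MB-DEC)** For all $x,y\in\operatorname{dom}g$ there are $m\ge0$ and elements $u_1,\dots,u_m\in\operatorname{supp}^+(x-y)$ and $v_1,\dots,v_m\in\operatorname{supp}^-(x-y)$, with repetitions allowed, such that
$$x-y=\sum_{k=1}^m(\chi_{u_k}-\chi_{v_k}),\qquad g(x)-g(y)\ge\sum_{k=1}^m\bigl[g(y+\chi_{u_k}-\chi_{v_k})-g(y)\bigr].$$

No cancellation occurs in the first sum. Thus $m=\|x-y\|/2$, and each $u\in\operatorname{supp}^+(x-y)$ appears exactly $x(u)-y(u)$ times among the $u_k$. Every term of the second sum is finite, since $g(x)-g(y)$ is finite.

**Lemma 3.1** *If $f$ satisfies* (MG-STEP), *then $\tilde f$ satisfies* (MB-DEC).

**Proof.** Let $x,y\in\operatorname{dom}f$. We first show, by induction on $\|x-y\|$, that there are steps $d_1,\dots,d_m$ from $y$ toward $x$ with
$$x-y=\sum_{k=1}^m d_k,\qquad f(x)-f(y)\ge\sum_{k=1}^m\bigl[f(y+d_k)-f(y)\bigr].\tag{3}$$
For $x=y$, take the empty list. Otherwise take an admissible step $d$. By (1), we have $x-d\in\operatorname{dom}f$ and
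$$f(x)-f(x-d)\ge f(y+d)-f(y).$$
The point $x-d$ is closer to $y$ than $x$ is, and every step from $y$ toward $x-d$ is also a step toward $x$. Appending $d$ to a list for $(x-d,y)$ therefore gives (3).

Now choose a shortest list satisfying (3), and suppose that it contains both a step $\chi_u$ and a step $-\chi_v$. The points $y+\chi_u$ and $y-\chi_v$ lie in $\operatorname{dom}f$ by (3), so (MG-STEP) applies to them. Their difference is $\chi_u+\chi_v$. The only steps are thus $\chi_u$ and $\chi_v$, and for either of them (1) reads
$$f(y+\chi_u)+f(y-\chi_v)\ge f(y)+f(y+\chi_u-\chi_v).$$
Replacing $\chi_u$ and $-\chi_v$ by the single step $\chi_u-\chi_v$ then preserves (3) and shortens the list, a contradiction.

Consequently, a step $\chi_u$ occurs in the list only if $x(V)>y(V)$, and a step $-\chi_v$ only if $x(V)<y(V)$. By (2), the lift of each $d_k$ has the form $\chi_{u_k}-\chi_{v_k}$ with $u_k\in\operatorname{supp}^+(\tilde x-\tilde y)$ and $v_k\in\operatorname{supp}^-(\tilde x-\tilde y)$. Since lifting is linear, (3) becomes (MB-DEC) for $\tilde f$. ∎

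**Lemma 3.2** (MB-DEC) $\Longrightarrow$ (MB-EXC).

**Proof.** Let $x,y\in\operatorname{dom}g$ and $u\in\operatorname{supp}^+(x-y)$, and put $N=\operatorname{supp}^-(x-y)$. Take a decomposition as in (MB-DEC), numbered so that $u_1=u$. We use induction on $m=\|x-y\|/2$. If $m=1$, the exchange with $v=v_1$ merely interchanges $x$ and $y$.

Let $m\ge2$ and put $s=u_2$, which may equal $u$. For $w\in N$ define
$$a(w)=g(y+\chi_u-\chi_w)-g(y),\qquad b(w)=g(y+\chi_s-\chi_w)-g(y).$$
Among the $w\in N$ with $b(w)<+\infty$, which include $v_2$, choose an element $t$ that maximizes $a(w)-b(w)\in\mathbf R\cup\{+\infty\}$. Then
$$a(t)+b(w)\ge a(w)+b(t)\qquad(\forall w\in N),\tag{4}$$
by the choice of $t$ if $b(w)$ is finite, and trivially otherwise.

Put $y'=y+\chi_s-\chi_t\in\operatorname{dom}g$. We have $\|x-y'\|=2(m-1)$ and $\operatorname{supp}^-(x-y')\subseteq N$. Also $u\in\operatorname{supp}^+(x-y')$, because $s=u$ forces $x(u)-y(u)\ge2$. The induction hypothesis for $(x,y',u)$ gives $v\in N$ such that
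$$g(x)+g(y')\ge g(x-\chi_u+\chi_v)+g(z),\qquad\text{where } z=y'+\chi_u-\chi_v.\tag{5}$$
In particular $z\in\operatorname{dom}g$. We have $z-y=\chi_u+\chi_s-\chi_v-\chi_t$ with $\{u,s\}\cap\{v,t\}=\emptyset$, so a decomposition of $z-y$ pairs $u,s$ either with $v,t$ or with $t,v$. Hence (MB-DEC) for $(z,y)$ and (4) yield
$$g(z)-g(y)\ge\min\{a(v)+b(t),\ a(t)+b(v)\}=a(v)+b(t).$$
Since $b(t)=g(y')-g(y)$ is finite, this says that $g(z)-g(y')\ge a(v)$. Substituting into (5), we obtain
$$g(x)\ge g(x-\chi_u+\chi_v)+g(y+\chi_u-\chi_v)-g(y),$$
which is the required inequality. ∎

Lemma 3.1, followed by Lemma 3.2 with $g=\tilde f$, gives (MG-STEP) $\Longrightarrow$ (MG-PRJ). This completes the proof of Theorem 2.1.

## 4 Concluding Remarks

**Remark 4.1** The weak axiom (MB-EXC$_{\rm w}$) on base polyhedra asks, for distinct $x,y\in\operatorname{dom}g$, that the inequality in (MB-EXC) hold for some $u\in\operatorname{supp}^+(x-y)$ and some $v\in\operatorname{supp}^-(x-y)$. Under this axiom, the first paragraph of the proof of Lemma 3.1 can be run with steps $\chi_u-\chi_v$ alone, and it gives (MB-DEC) for $g$. Lemma 3.2 then gives (MB-EXC). This recovers the result of Murota [3, 4] that is quoted as Theorem 4.1 in [8].

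**Remark 4.2** In the proof of Lemma 3.2, property (MB-DEC) is used only to find a decomposition of $x-y$ whose points $y+\chi_{u_k}-\chi_{v_k}$ lie in $\operatorname{dom}g$, and to treat a pair at distance four. Suppose that the indicator function of $\operatorname{dom}g$ (with values $0$ and $+\infty$) satisfies (MB-EXC), and that $g$ satisfies (MB-EXC$_{\rm w}$) for pairs with $\|x-y\|=4$. Telescoping for the indicator function supplies the decomposition, and the second assumption supplies the inequality at distance four. The same induction therefore proves that $g$ satisfies (MB-EXC). This is the local exchange theorem [6, Theorem 6.4].
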